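# Spectral sparsification of nearest-neighbor graphs in four passes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Graph-based semi-supervised learning (SSL) makes up for a shortage of labels by spreading them along a similarity graph, for instance with the *harmonic function solution* (HFS, Zhu et al., 2003). A common graph joins each of the $n$ points to its $k$ nearest neighbors, and some datasets need a large $k$. Calandriello et al. (2026) reduce the resulting cost with Sparse-HFS, which reads the edges once and keeps only a spectral sparsifier, in $O(n\operatorname{polylog} n)$ space. Their experiment uses $k$-nn graphs on $12100$ points and reaches its best accuracy at $k=4500$.

This leaves open where the stream of edges comes from. The data are pairwise similarities, and whether a pair is an edge depends on similarities that may not have been read yet. Maintaining the neighbor lists takes $\Theta(nk)$ space, which is the cost that sparsification was meant to avoid. We ask *how many passes over the similarities are needed to sparsify the exact $k$-nn graph in near-linear space.*

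The best answer we can assemble from earlier work locates the $k$-th neighbor of every node with the selection algorithm of Munro & Paterson (1980). With $p$ passes this takes $\widetilde O(nk^{1/p})$ space, so near-linear space costs about $\log k/\log\log n$ passes. For selection itself, this tradeoff is essentially optimal (see also Guha & McGregor, 2009). Newer streaming sparsifiers (Kapralov et al., 2014; Cohen-Addad et al., 2025) need the edge updates to be given explicitly. Direct constructions of sparse similarity graphs need the features, and they treat kernel graphs or approximate neighbors (Alman et al., 2020; Quanrud, 2021; Carey et al., 2022).

We determine the space complexity for every number of passes, up to logarithmic factors. For $k\le n^{3/4}$, the bound $nk^{1/p}$ is optimal when $p=1,2,3$, even for counting connected components. At $p=4$ the tradeoff ends: $O(n\operatorname{polylog} n)$ space suffices for every $k$.

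## 2 Sparsification from a Similarity Stream

**Notation.** Each pair $uv$ of nodes has a dissimilarity $s_{uv}$ of $O(\log n)$ bits, called its *key*. Ties are broken by a fixed order on the pairs. The stream lists every pair once with its key, in an arbitrary order that is the same in each pass. The output is computed from the final memory state.

The *rank* of a value at a node $v$ is the number of keys $s_{vu}$ that do not exceed it. The set $N_k(v)$ contains the nodes $u$ for which $s_{vu}$ has rank at most $k$ at $v$, where $k\le n-2$. The $k$-nn graph $\mathcal G$ has the edge $uv$ if $u\in N_k(v)$ or $v\in N_k(u)$. The weight $a_{uv}\in[1,n^{O(1)}]$ is a known nonincreasing function of $s_{uv}$.

We write $L_{\mathcal G}$ for the Laplacian and $R_{uv}$ for the effective resistance in $\mathcal G$, which is infinite between different components. Resistance satisfies the triangle inequality, and
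$$1/R_{uv}=\min\{\mathbf f^{\mathsf T}L_{\mathcal G}\mathbf f:\ \mathbf f(u)-\mathbf f(v)=1\}.\tag{1}$$
The letter $C$ denotes sufficiently large constants, and $\widetilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

**Definition 1.** A reweighted subgraph $\mathcal H$ of $\mathcal G$ is a *$1\pm\varepsilon$ sparsifier* if $(1-\varepsilon)L_{\mathcal G}\preceq L_{\mathcal H}\preceq(1+\varepsilon)L_{\mathcal G}$.

**Tools.** We use four published results.

- **(T1)** Keep each edge independently with probability $q_e\ge\min\{1,C\varepsilon^{-2}a_eR_e\log n\}$ and give it weight $a_e/q_e$. The result is a $1\pm\varepsilon$ sparsifier w.h.p. (Spielman & Srivastava, 2011; Tropp, 2012).
- **(T2)** For a stored graph, near-linear time and space suffice to build a structure that w.h.p. returns $\widetilde R_{uv}\in[R_{uv},2R_{uv}]$ for every pair, in $O(\log n)$ time per query (Spielman & Srivastava, 2011).
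- **(T3)** A stream of edges can be turned into a $1\pm\varepsilon$ sparsifier w.h.p. in one pass, with $\widetilde O(n/\varepsilon^2)$ space and $\widetilde O(1)$ amortized time per edge (Kelner & Levin, 2013; Kyng et al., 2017).
- **(T4)** There is a deterministic one-pass summary of up to $n$ keys, with size $\widetilde O(1/\eta)$ and amortized update time $\widetilde O(1)$. At any time, given a rank $r$ among the keys read so far, it returns a key whose rank is in $[(1-\eta)r,(1+\eta)r]$ (Zhang & Wang, 2007).

We also use the fact that one pass computes the exact ranks of all stored keys, with one counter per key.

**The selection baseline.** In each of $p-1$ passes, every node uses (T4) to shrink an interval around its $k$-th key by a factor $k^{1/p}$. The last pass stores the $O(k^{1/p})$ keys in each interval and counts the keys below it. A pair that lies below the interval of one of its endpoints goes to (T3). The remaining edges are identified among the stored pairs and added at the end. For constant $p$, the space is $\widetilde O(nk^{1/p}+n/\varepsilon^2)$.

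**Four passes.** Algorithm 1 avoids locating the $k$-th keys. Its first pass builds a test which certifies that a pair has low resistance. Pairs that pass can be sampled uniformly. Almost all pairs may fail the test, but only $\widetilde O(n)$ *edges* do, and Algorithm 3 extracts those edges exactly. We assume $k\ge C\log n$, since otherwise $\mathcal G$ fits in memory.

> **Algorithm 1: Sparse-kNN**
>
> *Pass 1.* For each node $v$, use (T4) to find a key $\theta_v$ of rank in $[k/2,k]$. Build $C\log n$ independent pilot graphs with Algorithm 2, and apply (T2) to each.
>
> A pair $uv$ is *sure* if $s_{uv}\le\max\{\theta_u,\theta_v\}$, and *doubtful* otherwise. Let $\Lambda=16\log_2n$. The pair is *light* if $a_{uv}\widetilde R^{\mathcal P}_{uv}\le2\Lambda$ in at least half of the pilot graphs $\mathcal P$, and *heavy* otherwise.
>
> *Passes 2–4.* Return the union $\mathcal H$ of three graphs, computed in parallel.
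>
> (a) In pass 2, sparsify the sure pairs with (T3) at accuracy $\varepsilon/2$.
>
> (b) In pass 2, draw each doubtful light pair with probability $\sigma=\min\{1,C\log^3n/(\varepsilon^2k)\}$. Each node stores its $\lceil2\sigma k\rceil$ nearest drawn pairs, and ranks them in pass 3. Keep each pair found to have rank at most $k$, with weight $a_e/\sigma$.
>
> (c) Run Algorithm 3 at every node, with the doubtful heavy pairs marked. Keep each pair that is returned, with weight $a_e$.

> **Algorithm 2: Pilot graph $\mathcal P$** (one pass, edges keep their weights)
>
> 1. Make each node a *landmark* with probability $C\log n/k$. For each $v$, find the nearest landmark $c(v)\ne v$. Add the pair $v\,c(v)$ to $\mathcal P$ if its key is at most $\theta_v$.
> 2. For each scale $b=2,4,8,\ldots\le k/2$, select each node with probability $b/k$.
> 3. A node selected at scale $b$ uses (T4) to find a key of rank in $[k-b,k]$. It also samples each of its pairs with probability $1/b$, using its own coins, and stores the $C(k/b)\log n$ nearest samples. At the end, it adds to $\mathcal P$ the samples that do not exceed that key.

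> **Algorithm 3: Marked keys of rank at most $k$** (three reads of $x_1,\ldots,x_m$, with $m>k$)
>
> *Read 1.* Run (T4) with $\eta=1/2$ on the marked keys. After each key, query the rank $2^{i+1}$ for every $0\le i\le\lceil\log_2m\rceil$, taking the answer to be $+\infty$ if fewer marked keys have been read. Let $y^i_t$ be the smallest answer up to time $t$. Store $y^i_m$ and $r^i_0=\#\{t:x_t\le y^i_t\}$.
>
> *Read 2.* Recompute the values $y^i_t$. At time $t$, do the following.
> - Set $r^i_t=r^i_{t-1}-\mathbb 1\{y^i_m<x_t\le y^i_t\}$ for every $i$.
> - Let $i(t)$ be the least $i$ with $r^i_t>k$.
> - Insert $x_t$ into a buffer if it is marked. Keep only the $3\cdot2^{i(t)}$ smallest keys in the buffer.
>
> *Read 3.* Rank the buffered keys and return those of rank at most $k$.

## 3 Theoretical Analysis

We begin with the guarantee for Algorithm 1.

**Theorem 1.** *For every $k$, every $\varepsilon\in(0,1)$ and every similarity stream, Algorithm 1 returns a $1\pm\varepsilon$ sparsifier of the weighted $k$-nn graph $\mathcal G$ w.h.p. It makes four passes and uses $\widetilde O(n/\varepsilon^2)$ space and $\widetilde O(1)$ amortized time per pair.*

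The similarities need no geometric structure, and the approximation is to the exact graph. Hence every guarantee for Sparse-HFS that relies only on Definition 1 applies to the output.

Two ideas in the proof are borrowed. Certifying low resistance from sparse random subgraphs follows the robust connectivities of Kapralov & Panigrahy (2012). The count of uncertified edges adapts the sampling lemma of Karger et al. (1995) to greedy spanners (Althöfer et al., 1993). Related sampling bounds for graphs of large degree appear in Holm et al. (2019). The additional difficulty here is that one pass cannot tell whether a sampled pair is an edge, which is why Algorithm 2 has several scales.

*Proof.* By Chernoff bounds, w.h.p. no sample of rank at most $k$ is dropped in Algorithm 2 or in part (b). We therefore analyze the algorithm as if nothing were dropped.

**Step 1 (light pairs have low resistance).** Every pilot graph $\mathcal P$ is a subgraph of $\mathcal G$. An edge enters $\mathcal P$ only if an endpoint is a landmark, or if an endpoint is selected at some scale $b$ and samples it. The second event has probability $(b/k)(1/b)=1/k$ per endpoint and scale. So each edge lies in $\mathcal P$ with probability at most $q=O(\log n/k)$.

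Fix a pair $uv$ and let $\mathbf f$ attain the minimum in (1). Then $1/R^{\mathcal P}_{uv}\le\mathbf f^{\mathsf T}L_{\mathcal P}\mathbf f$, and the right-hand side has expectation at most $q/R_{uv}$. Markov's inequality gives
$$\Pr\big(a_{uv}R^{\mathcal P}_{uv}\le2\Lambda\big)\le\frac{2\Lambda q}{a_{uv}R_{uv}}.$$
This is below $1/4$ when $a_{uv}R_{uv}>8\Lambda q$. The pilot graphs are independent and $\widetilde R^{\mathcal P}\ge R^{\mathcal P}$. By a Chernoff bound and a union bound, w.h.p.
$$a_{uv}R_{uv}\le\tau:=8\Lambda q=O(\log^2n/k)\qquad\text{for every light pair }uv.\tag{2}$$

**Step 2 (few edges are heavy).** We show that w.h.p.
$$\mathcal G\text{ has }O(n\log^3n)\text{ doubtful heavy edges.}\tag{3}$$
Fix one pilot graph and condition on its landmark set $Q$. W.h.p. $|Q|=O((n/k)\log n)$ and every node has a landmark among its $k/2$ nearest nodes. Then every pair $v\,c(v)$ lies in $\mathcal P$, and
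$$\min\{a_{u\,c(u)},\,a_{v\,c(v)}\}\ge a_{uv}\qquad\text{for every doubtful pair }uv.\tag{4}$$

Fix a scale $b$. Split the weights into $O(\log n)$ classes $[2^h,2^{h+1})$. For the analysis we grow one graph $F_h$ on $Q$ per class, starting with no edges. A doubtful edge $uv$ of class $h$ is *spanned* if $c(u)$ and $c(v)$ are within $2\log_2n$ hops in $F_h$.

Reveal the coins of scale $b$ one node at a time. Call $v$ *needy* if, at its turn, its $k-b$ nearest pairs include at least $b$ doubtful edges that are not spanned. Given the past, a needy node is selected and samples one of these edges with probability at least
$$\frac bk\Big(1-(1-1/b)^b\Big)\ge\frac b{2k}.$$
When this happens we take one such edge $vu$, which belongs to $\mathcal P$, and add $c(v)c(u)$ to the graph of its class.

Every $F_h$ has girth above $2\log_2n$. It therefore has fewer than $2|Q|$ edges, since otherwise it would contain a subgraph of minimum degree three, and hence a shorter cycle. So there are $O(|Q|\log n)$ additions in total. Comparison with independent trials of success probability $b/(2k)$ shows that w.h.p. there are $O((n/b)\log^2n)$ needy nodes.

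Suppose that $uv$ is spanned and has class $h$. Each edge $c(x)c(y)$ of $F_h$ comes from a walk $c(x),x,y,c(y)$ in $\mathcal P$. Thus $\mathcal P$ joins $u$ to $v$ by at most $6\log_2n+2$ edges. By (4), all of them have weight at least $2^h>a_{uv}/2$. It follows that $a_{uv}R^{\mathcal P}_{uv}\le\Lambda$.

Let $U_v$ count the doubtful edges $vu$ with $u\in N_k(v)$ and $a_{vu}R^{\mathcal P}_{vu}>\Lambda$. These edges are never spanned, so $U_v\ge2b$ implies that $v$ is needy at scale $b$. Grouping the nodes by the scale with $2b\le U_v<4b$ gives
$$\sum_vU_v\le4n+\sum_b4b\cdot O\big((n/b)\log^2n\big)=O(n\log^3n).$$
A heavy edge has $a_eR^{\mathcal P}_e>\Lambda$ in more than half of the pilot graphs. Averaging over the pilot graphs proves (3).

Doubtfulness was used only to obtain (4). Hence, if $\mathcal G$ is unweighted, the bound in (3) holds for all heavy edges.

**Step 3 (extracting the marked keys).** Let $W$ be the number of marked keys of rank at most $k$ in the input of Algorithm 3. We show that the algorithm returns exactly these keys, with a buffer of size at most $\max\{3,6W\}$.

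The sequence $y^i_t$ is nonincreasing in $t$. Among the first $t$ keys, (T4) gives two properties:

- at most $3\cdot2^i$ marked keys are at most $y^i_t$;
- if $y^i_t$ is finite, then at least $2^i$ marked keys are at most $y^i_t$.

The summary is deterministic and the order is unchanged, so read 2 reproduces the sequence of read 1. By induction on $t$,
$$r^i_t=\#\{t'\le t:x_{t'}\le y^i_m\}+\#\{t'>t:x_{t'}\le y^i_{t'}\}.$$
Every key in this formula is compared with a value between $y^i_m$ and $y^i_t$. With ranks taken in the whole list, we obtain
$$\operatorname{rank}(y^i_m)\le r^i_t\le\operatorname{rank}(y^i_t).\tag{5}$$
For the largest $i$ we have $y^i_t=+\infty$ and $r^i_t=m>k$, so $i(t)$ is well defined.

Put $i=i(t)$. The right inequality in (5) gives $\operatorname{rank}(y^i_t)>k$. Hence every wanted key read so far is at most $y^i_t$, and there are at most $3\cdot2^i$ of them. They are the smallest marked keys read so far, so none of them is evicted.

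If $i\ge1$, the left inequality gives $\operatorname{rank}(y^{i-1}_m)\le r^{i-1}_t\le k$. Thus $y^{i-1}_m$ is finite and $W\ge2^{i-1}$. The buffer then holds at most $3\cdot2^i\le6W$ keys.

**Step 4 (accuracy and resources).** Every sure pair is an edge. By Step 3, part (c) returns exactly the doubtful heavy edges. Part (b) keeps each doubtful light edge independently with probability $\sigma$. By (2), we may apply (T1) with $q_e=\sigma$ on these edges and $q_e=1$ on all others. The resulting error lies between $\pm\frac\varepsilon2L_{\mathcal G}$. The error of part (a) satisfies the same bound, so $\mathcal H$ is a $1\pm\varepsilon$ sparsifier.

In a pilot graph, w.h.p. $O(nb/k+\log n)$ nodes are selected at scale $b$, and each uses $\widetilde O(k/b)$ space. So pass 1 takes $\widetilde O(n)$ space. Parts (a) and (b) take $\widetilde O(n/\varepsilon^2)$ space, and part (c) takes $\widetilde O(n)$ space by (3) and Step 3. Each pair triggers $\widetilde O(1)$ summary updates, resistance queries and search-tree operations. ∎

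We now show that the fourth pass is needed, and we determine what can be done without it.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $k_0\le k\le n/12$, where $k_0$ is an absolute constant. Up to factors polylogarithmic in $n$, the space needed to return a $1\pm\varepsilon$ sparsifier of the unweighted $k$-nn graph with probability $2/3$ is as follows.*

| Passes | $1$ | $2$ | $3$ | $4$ or more |
|---|---|---|---|---|
| Bits | $nk$ | $nk^{1/2}$ | $n\min\{k^{1/3},\,n/k\}$ | $n$ |

*For one, two and three passes, the lower bounds hold without logarithmic loss, even for counting the connected components.*

In particular, when $k=n^{c}$ with $0<c<1$, four passes are necessary and sufficient for near-linear space. The lower bounds also hold for metrics, since adding a large constant to all keys leaves $\mathcal G$ unchanged.

They also apply to algorithms that compute HFS without a sparsifier. With a single label $+1$, the solution $(\gamma lL_{\mathcal G}+I_{\mathcal S})^+\mathbf y$ of Calandriello et al. (2026, Eq. 1) is the indicator of the labeled node's component. In the instances below, with the label in the clique $K_0$, any approximation within $1/3$ at every node reveals the number of components.

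The nested padding in the proof follows reductions from pointer jumping to selection (Guha & McGregor, 2009; Chakrabarti et al., 2008). The conditioning in Step 4 is the direct-sum method of Bar-Yossef et al. (2004). Guruswami & Onak (2013) also derive multipass graph lower bounds from a disjunction of pointer-chasing problems.

*Proof.*

**Step 1 (upper bounds).** The baseline and Theorem 1 give every entry except the three-pass bound $\widetilde O(n^2/k)$. For that bound, run pass 1 of Algorithm 1, and let $S(v)$ be the set of nodes $u$ for which $uv$ is light.

By the unweighted form of (3), all but $\widetilde O(n/k)$ nodes have $|S(v)|\ge k/2$. Make each exceptional node a group of its own. Among the other nodes, greedily choose a maximal set of centers whose sets $S(v)$ are disjoint. Assign each remaining node to a center whose set meets its own. There are at most $2n/k$ centers, so we obtain $\widetilde O(n/k)$ groups. By (2), each group has resistance diameter at most $4\tau$.

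Suppose that $u\in N_k(v)$ is the $r$-th nearest node to $v$ in its group. Then $r\le k$, and $v$ has at least $r$ neighbors $x$ in that group. Average the inequality
$$(\mathbf f(v)-\mathbf f(u))^2\le2(\mathbf f(v)-\mathbf f(x))^2+2(\mathbf f(x)-\mathbf f(u))^2$$
over $r$ of these neighbors. By (1), this gives $R_{vu}\le2/r+8\tau=O(\log^2n/r)$. So (T1) allows $q_{vu}=\min\{1,\rho\,2^{-\lceil\log_2r\rceil}\}$ with $\rho=C\varepsilon^{-2}\log^3n$. If both endpoints can play the role of $v$, we use the one with the smaller index.

In pass 2, give each pair $e$ an independent uniform number $\xi_e\in[0,1]$. For each node, each group and each $i\le\lceil\log_2n\rceil$, store the $\lceil2\rho\rceil$ nearest pairs into that group with $\xi_e\le\rho2^{-i}$. W.h.p. this stores every edge with $\xi_e\le q_e$, in $\widetilde O(n^2/k)$ space. Pass 3 ranks each stored pair at both endpoints, both overall and within the relevant group. This identifies the stored edges and their probabilities $q_e$, and (T1) applies.

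**Step 2 (a template, and one pass).** The hard instances have disjoint sets $K_0,\ldots,K_J$ of $k+1$ nodes each, and at most $2k$ *satellites*. The remaining $N$ nodes are *probes*. Each satellite is assigned to one set $K_j$. Keys come in four tiers, from smallest to largest:

1. pairs inside one $K_j$;
2. pairs between a satellite and its assigned set;
3. pairs between a probe and a satellite;
4. all other pairs.

Each $K_j$ is then a clique of $\mathcal G$, and each satellite has its $k$ nearest nodes in its assigned clique. Only the probes can connect different cliques. If $1\le J\le n/(12k)$, then $N\ge n/2$. The satellites are of two kinds: *pads*, which are always assigned to $K_0$, and *connectors*.

For one pass, take $J=1$, with $k$ pads and connectors $w_1,\ldots,w_{k-1}$. Alice holds bits $X_{v,i}$. She gives the pair $vw_i$ a low third-tier key if $X_{v,i}=1$, and a high one otherwise. Bob holds an index $(v^*,i^*)$ and supplies the rest of the stream. He assigns $w_{i^*}$ to $K_1$ and all other connectors to $K_0$. He places the pads between the low and high keys at $v^*$, and below the low keys at every other probe.

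The graph is connected exactly when $X_{v^*,i^*}=1$. The one-way communication complexity of indexing is linear (Kremer et al., 1999), so one pass needs $\Omega(nk)$ bits.

The bound $\Omega(n)$ for any number of passes follows by counting. Take two cliques and make every other node a satellite. A sparsifier has the same components as $\mathcal G$, so it determines which of the $2^{n-2k-2}$ assignments was used.

**Step 3 (instances for two and three passes).** Choose integers $t$ and $J\le n/(12k)$ with $7Jt^2\le k$. Four players supply consecutive segments of the stream, in the order below. Here $v$ ranges over the probes, $i\in[t]$ and $j\in[J]$.

- Alice holds bits $X_{v,j}$.
- Bob holds tables $Y_{v,i}:[t]\to\{0,\ldots,J\}$.
- Carol holds pointers $Z_{v,i}\in[t]$.
- Dave holds an index $I\in[t]$.

There is a connector $w_{i,j}$ for each $i$ and $j$. Dave assigns it to $K_j$ if $i=I$, and to $K_0$ otherwise.

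Divide the third tier into $t$ consecutive *blocks*, each block into $t$ *cells*, and each cell into $J$ *slots*. The tier, the blocks, the cells and the slots each have a front position and a back position, and each slot also has a middle position. At probe $v$, the players use disjoint sets of pads as follows.

- Alice has one pad in slot $j$ of every cell. She puts it at the back of the slot if $X_{v,j}=1$, and at the front otherwise.
- Bob has $2J$ pads in cell $z$ of block $i$. He puts $\max\{0,2Y_{v,i}(z)-1\}$ of them at the back of the cell, and the rest at the front.
- Carol has $3Jt$ pads in block $i$. She puts $3J(t-Z_{v,i})$ of them at the front of the block, and the rest at the back. She also puts each connector $w_{i,j}$ in the middle of slot $j$ of cell $Z_{v,i}$.
- Every block now has $\ell=6Jt+J$ keys, and $t\ell\le k$. Dave has $k$ pads. He puts $k-2J-3J(t-1)-(I-1)\ell\ge0$ of them at the front of the tier, and the rest at the back.

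Dave also supplies all remaining pairs. Each key depends only on the input of the player who supplies it.

A cell without connectors has $3J$ keys. Hence exactly $k-2J$ keys precede cell $Z_{v,I}$ of block $I$, and $N_k(v)$ ends with the first $2J$ keys of that cell. Writing $y_v=Y_{v,I}(Z_{v,I})$, we obtain
$$w_{I,j}\in N_k(v)\iff j<y_v,\ \text{ or }\ j=y_v\text{ and }X_{v,j}=1.\tag{6}$$
Every probe has a pad among its neighbors, so it is connected to $K_0$.

We next define the input distributions. Let $\pi(0)=1/2$ and $\pi(j)=1/(2J)$ for $j\in[J]$. Under $\mu$, a table $Y$ has independent entries with law $\pi$, and $Z$ is an independent uniform pointer. Let $\mu_j$ be $\mu$ conditioned on $Y(Z)=j$.

In the *null* input, $I$ is uniform and all pairs $(Y_{v,i},Z_{v,i})$ are independent with law $\mu_0$. The input *planted at $(v,j)$* is the same, except that $(Y_{v,I},Z_{v,I})$ has law $\mu_j$. By (6), the number of components is
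$$J+1\ \text{ for the null input},\qquad J+2-j-X_{v,j}\ \text{ for the planted input}.\tag{7}$$

**Step 4 (two passes do not detect the planting).** Fix $X$ and a deterministic algorithm with $M$ bits of memory. Let $B_1,C_1,B_2,C_2$ be its states after the segments of Bob and Carol in the first two passes. These states form a protocol between Bob and Carol, in which $I$ becomes public after $C_1$. Put $\Pi=(I,B_1,C_1,B_2,C_2)$. With $\mathrm{TV}$ denoting total variation distance, we claim that
$$\frac1{NJ}\sum_{v,j}\mathrm{TV}\big(\Pi^{\rm null},\Pi^{v,j}\big)\le\delta:=C\Big(\sqrt{\frac M{Nt}}+\frac1{\sqrt t}\Big).\tag{8}$$

*Reduction to one table.* Work under the null input, and write $\mathrm I(\cdot\,;\cdot)$ for mutual information. For each $\omega=(v,i)$, let $D_\omega$ record a fair coin and, according to that coin, either $Y_\omega$ or $Z_\omega$. Given $D=(D_\omega)$, the pairs $(Y_\omega,Z_\omega)$ are independent, so information about them is superadditive. Therefore
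$$\sum_\omega\mathrm I(Z_\omega;B_1C_1\mid Y_\omega,D_{-\omega})\le4M.$$
In the same way, for each fixed value $I=i$,
$$\sum_{v}\mathrm I(Y_{v,i};B_1C_1B_2\mid Z_{v,i},D_{-(v,i)})\le6M.$$

Now fix $\omega=(v,i)$, $I=i$ and $D_{-\omega}$. Write $Y,Z$ for $Y_\omega,Z_\omega$, and put $T=(B_1,C_1,B_2)$. Bob's other inputs are now independent of Carol's, so they act as private coins. Each message is thus drawn from a kernel that depends only on the earlier messages and on its sender's input, $Y$ or $Z$. These kernels do not depend on the law of $(Y,Z)$. Let $\kappa(Z,B_1)$ be the kernel of $C_1$.

Under $\mu_0$, set $\alpha=\mathrm I(Z;B_1C_1\mid Y)$ and $\beta=\mathrm I(Y;T\mid Z)/t$. By the two sums above, their averages over $\omega$ and $D_{-\omega}$ are at most $4M/(Nt)$ and $6M/(Nt)$.

*A fresh entry is hidden.* Let $Z'$ be an independent uniform pointer. Given $Z$, the entries $Y(z)$ with $z\ne Z$ are independent with law $\pi$. Superadditivity and Pinsker's inequality give
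$$\mathrm{TV}\big((Z,Z',T,Y(Z')),\ (Z,Z',T)\otimes\pi\big)\le\delta_1:=\sqrt\beta+1/t.\tag{9}$$

*Carol's first message barely depends on her pointer.* Let $g=\mathrm{TV}(\kappa(Z,B_1),\kappa(Z',B_1))$. Given $(Y,B_1)$, the pointer $Z$ is uniform on the zeros of $Y$. So is $Z'$, conditionally on $Y(Z')=0$. Since $\mathrm I(Z;C_1\mid Y,B_1)\le\alpha$, Pinsker's inequality and the triangle inequality give
$$\mathbb E\big[g\,\mathbb 1\{Y(Z')=0\}\big]\le2\sqrt\alpha.$$
The variable $g\in[0,1]$ is a function of $(Z,Z',T)$. By (9), the left-hand side is at least $\frac12\mathbb Eg-\delta_1$. Hence $\mathbb Eg\le4\sqrt\alpha+2\delta_1$.

*Passing from $\mu_0$ to $\mu$.* Start from the law of $(Y,Z',T)$ under $\mu_0$ and make two changes.

1. Draw $C_1$ from $\kappa(Z',B_1)$ instead of $\kappa(Z,B_1)$. This costs at most $\mathbb Eg$ in total variation.
2. Replace the marginal law of $Y$ by $\pi^{\otimes t}$. The density of that marginal with respect to $\pi^{\otimes t}$ is twice the fraction of zeros in $Y$, so this costs at most $1/\sqrt t$.

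The result is the law of $(Y,Z,T)$ under $\mu$. By (9), the triple $(Z,T,Y(Z))$ under $\mu$ is therefore within $\delta_2=\delta_1+\mathbb Eg+1/\sqrt t$ of a product law whose last factor is $\pi$.

The message $C_2$ is drawn from a kernel of $(Z,T)$. Hence $(T,C_2,Y(Z))$ is within $\delta_2$ of $P\otimes\pi$ for some law $P$. Let $P_j$ be the law of $(T,C_2)$ under $\mu_j$. We have shown that $\sum_{j=0}^J\pi(j)\,\mathrm{TV}(P_j,P)\le\delta_2$, and so
$$\frac1J\sum_{j=1}^J\mathrm{TV}(P_0,P_j)\le2\delta_2=O\big(\sqrt\alpha+\sqrt\beta+1/\sqrt t\big).$$
The law of $D_{-\omega}$ is the same for the null and planted inputs. Averaging over $D_{-\omega}$ and $\omega$, with convexity of $\mathrm{TV}$ and Jensen's inequality, proves (8).

**Step 5 (two and three passes).** For two passes, take $J=1$, $X\equiv1$ and $t=\lfloor\sqrt{k/7}\rfloor$. By (7), the null graph has two components and the planted graph has one. For each setting of the algorithm's coins, the output is a function of $\Pi$. Success with probability $2/3$ therefore forces $\delta\ge1/3$. For $k\ge k_0$, this gives $M=\Omega(Nt)=\Omega(n\sqrt k)$.

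For three passes, take $t=\lfloor(k/7)^{1/3}\rfloor$ and $J=\min\{t,\lfloor n/(12k)\rfloor\}$. Let $X$ be uniform, and plant at an independent uniform $(v,j)$. Fix the algorithm's coins so that it succeeds with probability at least $2/3$ on this distribution. By (7), its output together with $j$ then gives a guess for $X_{v,j}$ that is correct with probability at least $2/3$.

Let $\Gamma$ consist of the nine memory states at the ends of the segments, up to and including Alice's segment in pass 3. Given $\Gamma$, the array $X$ is uniform on the set $\mathcal X_\Gamma$ of arrays consistent with Alice's three transitions. It is also conditionally independent of $(Y,Z,I,v,j)$. Both statements hold for the null input as well as the planted one. Define
$$\Delta_{v,j}(\Gamma)=\Big|\Pr_{X\in\mathcal X_\Gamma}(X_{v,j}=1)-\tfrac12\Big|.$$
The guess is a function of $(\Gamma,Y,Z,I,j)$, so it is correct with probability at most $\frac12+\mathbb E\,\Delta_{v,j}(\Gamma)$.

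For fixed $X$, the tuple $\Gamma$ is a function of $\Pi$. By (8), replacing the planted input by the null input changes this expectation by at most $\delta$. Under the null input, $(v,j)$ is independent of $(X,\Gamma)$, and $\sum_{v,j}\mathrm I(X_{v,j};\Gamma)\le9M$. Pinsker's inequality now yields
$$\frac23\le\frac12+\delta+\sqrt{\frac{9M}{NJ}}.$$
Since $J\le t$ and $k\ge k_0$, we conclude that $M=\Omega(NJ)=\Omega(n\min\{k^{1/3},n/k\})$. ∎

## 4 Conclusions and Future Work

Sparse-HFS can start from raw similarities and keep its near-linear space budget, at the price of four passes. With fewer passes and $k\le n^{3/4}$, no method saves more than logarithmic factors over locating the $k$-th neighbor of every node.

Our results are asymptotic. We have not optimized the logarithmic factors or tested the algorithm experimentally. Algorithm 3 also relies on reading the stream twice in the same order. If the order may change, five passes suffice, because an extra read can rank the values $y^i_m$ and so fix the buffer size in advance. We do not know whether that fifth pass is necessary. The *mutual* $k$-nn graph, in which both endpoints must choose an edge, also remains open. There the pair joining a node to its nearest landmark need not be an edge, so the proof of (3) does not apply.
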